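# Exact asymptotics of quadratic-cut bounds for mixed-integer quadratic programs with a random Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite bounds that quadratic cuts provide for nonconvex mixed-integer quadratic programs whose Hessian is a fixed matrix plus dense random noise. We show that, to leading order, each bound equals the value of a comparison problem in which the noise is replaced by a Gaussian matrix with polylogarithmically many columns. In other words, the Sudakov–Fernique inequality is asymptotically exact for these relaxations. For continuous variables, the linear term, the equality constraints and the penalty parameter are arbitrary. Discrete variables require a mild regularity condition. For several box-constrained and cardinality-constrained models, we reduce the limit to a scalar formula and exhibit one explicit cut that attains it. We also show that the scalar formula, which is of the type predicted by the cavity method, is false in general.

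## 1 Introduction

This paper concerns lower bounds for the problem

$$\min\{x^TQx+q^Tx \;:\; Ax=b,\ \ x_i\in S_i\ \ \forall i\in[n]\},\tag{1}$$

where $Q$ is symmetric, $A\in\mathbb R^{m\times n}$, and each $S_i$ is a finite union of points and compact intervals.

Dong [8] relaxed (1) with quadratic cuts obtained by perturbing the diagonal of $Q$. Nohra, Raghunathan and Sahinidis [18] enlarged this family by allowing every perturbation $d$ with $Q+\operatorname{diag}(d)+\alpha A^TA\succeq0$. Together, these cuts give a bound $\mu_\alpha$ that grows with $\alpha$ toward a semidefinite programming (SDP) bound. Their experiments compare the cuts with the spectral relaxation [17], which uses a uniform perturbation. Random Hessians are common in such experiments, so it is natural to ask whether the outcome can be predicted. What is $\mu_\alpha$ when $Q$ is random? When does $\alpha$ matter, and what does an optimal cut look like?

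The closest rigorous results that we know concern $\pm1$ problems with no linear term and no constraints. Montanari and Sen [15] showed that the SDP and spectral bounds agree to leading order for a Wigner matrix, and found the strength of a rank-one signal at which they separate. Musipatla et al. [16] determined the SDP value of a class of sparse random models, and recent work studies the rank of the solutions [4]. Javanmard, Montanari and Ricci-Tersenghi [11] used the nonrigorous cavity method to derive scalar equations for the rank-one model. In a different setting, the convex Gaussian min-max theorem [19, 20] shows that Gordon's comparison is exact for convex problems with a bilinear Gaussian term. It does not cover a symmetric noise matrix paired with a matrix variable.

Our first and main contribution is an exact comparison theorem for $\mu_\alpha$ (Theorem 1). Apart from the noise, the data are deterministic and need no product structure. The number of constraints may be proportional to $n$.

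Our second contribution is a scalar formula for three families of problems with equal variable ranges (Theorem 2). Its stationarity equations extend those of [11]. In these families, a single explicit cut attains the SDP bound to any prescribed accuracy. It is computed from a number of matrix-vector products that does not depend on $n$.

Our third contribution shows that the general theorem cannot be replaced by the scalar formula. The formula fails for a box-constrained problem with two variable ranges. After one equality constraint is added to that problem, $\alpha$ changes the bound at leading order.

We prove the comparison theorem in §2, derive the scalar formula and the cut in §3, and give the counterexample in §4. Conclusions follow in §5.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\circ$ for the entrywise product. We put $|V|=(V^TV)^{1/2}$, which is the Euclidean norm when $V$ is a vector. The columns of $Z$ form an orthonormal basis of $\ker A$. A GOE matrix is symmetric with independent centered Gaussian entries on and above the diagonal, of variance $2/n$ on the diagonal and $1/n$ off it. The symbol $\tilde O$ hides powers of $\log n$, and $n$ is always large. We use four known facts.

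- **(G1)** If two bounded Gaussian processes have the same means, and the increments of the first have no larger variances, then the first has no larger expected supremum (Sudakov–Fernique [1]).
- **(G2)** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\ell t$ with probability at most $e^{-t^2/2}$ [1].
- **(G3)** If $G$ is an $n\times k$ standard Gaussian matrix, then $\mathbb E\|SG\|\le\|S\|_F+\sqrt k\,\|S\|$ [10].
- **(G4)** $\|(BB^T)^{1/2}-(B'B'^T)^{1/2}\|_F\le\sqrt2\,\|B-B'\|_F$ [2].

## 2 A comparison theorem for the quadratic-cut bounds

### 2.1 The relaxations in primal form

Let $L_i=\min S_i$ and $U_i=\max S_i$. The convex hull of $\{(x,x^2):x\in S_i\}$ is bounded below by a convex function $l_i(x)\ge x^2$ and above by the chord $u_i(x)=(L_i+U_i)x-L_iU_i$. We assume that

$$\mathcal F=\{(x,y): Ax=b,\ L\le x\le U,\ l_i(x_i)\le y_i\le u_i(x_i)\ \forall i\}$$

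is nonempty. Let $\mathcal D_\alpha=\{d:Q+\operatorname{diag}(d)+\alpha A^TA\succeq0\}$ and $\mathcal D_\infty=\{d:Z^T(Q+\operatorname{diag}(d))Z\succeq0\}$. For $\alpha\in[0,\infty]$, the bound of [18] is

$$\mu_\alpha=\min_{(x,y)\in\mathcal F}\ \sup_{d\in\mathcal D_\alpha}\ \{x^T(Q+\operatorname{diag}(d))x-d^Ty+q^Tx\}.$$

We write $\mu(d)$ for the bound obtained by keeping only the cut $d$.

Throughout, $Q=Q_0-W$, where $W$ is a GOE matrix. We fix $M\ge1$ with $|L_i|,|U_i|,\|Q_0\|\le M$. In this section, constants depend only on $M$. With the convention $\infty\cdot0=0$, define

$$\psi(x,X)=\langle Q_0,X\rangle+q^Tx+\alpha\langle A^TA,X-xx^T\rangle .$$

For $\delta\ge0$, let $\mathcal K^\delta$ consist of the pairs $(x,X)$ with $\psi(x,X)<\infty$ and

$$Ax=b,\qquad L\le x\le U,\qquad X\succeq xx^T,\qquad l_i(x_i)-\delta\le X_{ii}\le u_i(x_i)\ \ \forall i.$$

This set is compact and convex. On it, $\psi$ is affine and $\operatorname{tr}X\le M^2n$. Put

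$$\mu^\delta(W)=\min_{(x,X)\in\mathcal K^\delta}\{\psi(x,X)-\langle W,X\rangle\}.$$

We call the data *regular* if one of the following conditions holds.

- **(R1)** Every $S_i$ is an interval.
- **(R2)** We have $\|q\|_1\le Mn$, and some $(x^\circ,y^\circ)\in\mathcal F$ has the following property. For every $e\in[0,1/M]^n$ there is $Y\succeq0$ with $Y_{ii}=y_i^\circ-(x_i^\circ)^2+e_i$ and $\alpha\langle A^TA,Y\rangle\le Mn$.

Suppose that $\|q\|_1=O(n)$. If $\alpha\|A\|_F^2=O(n)$, then (R2) holds for a suitable $M$ with $Y$ diagonal. For arbitrary $\alpha$, we can take $Y=ZZ^T\operatorname{diag}(r)ZZ^T$ whenever

$$(ZZ^T\circ ZZ^T)\,r=y^\circ-x^\circ\circ x^\circ+e\tag{2}$$

has a solution $r\ge0$. This covers binary assignment constraints on disjoint groups of a fixed size $p\ge3$. Indeed, the matrix in (2) then has identical invertible blocks, and $x^\circ=\mathbf 1/p$, $e=0$ give a positive solution.

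**Proposition 1.** *We have $\mu_\alpha=\mu^0(W)$. If the data are regular and $\delta\le1/M$, then for each $(x,X)\in\mathcal K^\delta$ there is $(x',X')\in\mathcal K^0$ with*

$$X'\succeq(1-M\delta)X,\qquad \|X'-X\|_*\le C\delta n,\qquad \psi(x',X')\le\psi(x,X)+C\delta n.$$

*In particular, $0\le\mu^0(W)-\mu^\delta(W)\le C(1+\|W\|)\delta n$.*

*Proof.* The optimization over $d\in\mathcal D_\alpha$ is strictly feasible. By SDP duality,

$$\sup_{d\in\mathcal D_\alpha}\sum_id_i(x_i^2-y_i)=\min\{\langle Q,Y\rangle+\alpha\langle A^TA,Y\rangle: Y\succeq0,\ Y_{ii}=y_i-x_i^2\}.$$

Substituting $X=xx^T+Y$ proves the first claim.

Under (R1), $\mathcal K^\delta=\mathcal K^0$. Under (R2), let $\delta>0$ and take the matrix $Y$ that corresponds to

$$e_i=\frac{1-M\delta}{M\delta}\,(l_i(x_i)-X_{ii})_+ .$$

The point $(1-M\delta)(x,X)+M\delta\,(x^\circ,x^\circ x^{\circ T}+Y)$ lies in $\mathcal K^0$ by the convexity of $\mathcal F$. It satisfies the three estimates, the last one because the penalty term is nonnegative. ∎

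### 2.2 Feasible points that are correlated with the noise

From now on,

$$k=\lceil\log^3n\rceil,\qquad \varepsilon=(\log n)^{-1/2},\qquad \varepsilon'=\varepsilon/(2M^2).$$

We first record a form of Bolthausen's conditioning technique [5].

**Proposition 2.** *Let $g_1,\dots,g_J\sim N(0,I_n)$ and a GOE matrix $\tilde W$ be independent. Let $\xi_1,\dots,\xi_J$ be orthonormal, with $\xi_j$ a function of $g_1,\dots,g_{j-1}$ and of independent auxiliary randomness. Put $P_j=I-\sum_{i\le j}\xi_i\xi_i^T$. Then*

$$W=\frac1{\sqrt n}\sum_{j}\Big(\xi_jg_j^TP_j+P_jg_j\xi_j^T+\sqrt2\,(\xi_j^Tg_j)\,\xi_j\xi_j^T\Big)+P_J\tilde WP_J\tag{3}$$

*is a GOE matrix. Moreover, $W=W_{\rm low}+E+P_J\tilde WP_J$, where*

$$W_{\rm low}=\frac1{\sqrt n}\sum_j(\xi_jg_j^T+g_j\xi_j^T),\qquad \|E\|_F^2\le\frac2n\sum_{i\le j}(\xi_i^Tg_j)^2,$$

*and the variables $\xi_i^Tg_j$, $i\le j$, are independent standard normals.*

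*Proof.* For $J=1$, the first claim is the rotation invariance of the GOE. For larger $J$, condition on $g_1$ and apply induction within $\xi_1^\perp$. Expanding $P_j$ gives the bound on $E$. The last claim holds because $g_j$ is independent of $\xi_1,\dots,\xi_j$ and of the earlier $g_i$. ∎

The construction can also be run from a given $W$. The product $W\xi_j$ determines $P_{j-1}g_j$, and the other $j-1$ components of $g_j$ are drawn afresh.

Next, we replace a feasible point by one of low rank.

**Proposition 3.** *Let $(x,X)\in\mathcal K^\delta$ and $Y=X-xx^T$. Let $w_1,\dots,w_{k-1}$ be independent $N(0,Y)$ vectors, and put*

$$\hat X=xx^T+\frac{1-\varepsilon'}{k-1}\sum_lw_lw_l^T.$$

*There is an event $\mathcal E$ of probability at least $1-n^{-4}$ on which $(x,\hat X)\in\mathcal K^{\delta+\varepsilon}$. Moreover, $X-\mathbb E[\hat X\mid\mathcal E]$ is positive semidefinite with trace at most $\varepsilon n$.*

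*Proof.* Let $\mathcal E$ be the event that $\frac1{k-1}\sum_l(w_l)_i^2$ is within $\varepsilon'Y_{ii}$ of $Y_{ii}$ for every $i$. By the chi-square tail bound, it fails with probability at most $2n\exp(-\log^2n/C)$. On $\mathcal E$ we have $X_{ii}-\varepsilon\le\hat X_{ii}\le X_{ii}$. If $\alpha=\infty$, then $Aw_l=0$ almost surely. Finally,

$$\mathbb E[\hat X-xx^T\mid\mathcal E]\preceq(1-\varepsilon')\,Y/\mathbb P(\mathcal E)\preceq Y.\qquad∎$$

We can do better by coupling the samples with the noise. The gain is measured by

$$\varphi(\Sigma)=\frac{2}{\sqrt n}\,\sqrt{\operatorname{tr}\Sigma}\ \operatorname{tr}\Sigma^{1/2}.$$

This function is monotone, concave and positively homogeneous, and $\varphi(\Sigma)\le2\operatorname{tr}\Sigma$. It is closely related to Lehner's formula for the edge of a deformed semicircular operator [13, 12].

**Proposition 4.** *Let $(x,X)\in\mathcal K^\varepsilon$, let $B$ be symmetric, let $P$ be an orthogonal projector, and put $\Sigma=PXP$. For a GOE matrix $W$,*

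$$\mathbb E\,\mu^{2\varepsilon}(B+PWP)\le\psi(x,X)-\langle B,X\rangle-\varphi(\Sigma)+C(1+\|B\|)\varepsilon n+Ck^2\sqrt{n\|\Sigma\|}.$$

*Proof.* Put $Y=X-xx^T$, $\Sigma'=PYP$, $\varsigma=\sqrt{\operatorname{tr}\Sigma'}$ and $N=k(k-1)$. Let $g_0,\dots,g_N$ be independent standard Gaussian vectors, and let $z_j=\Sigma'^{1/2}g_{j-1}$ for $j\in[N]$. Let $\xi_j$ be the unit vector along $P_{j-1}z_j$, or a unit vector in the range of $P_{j-1}$ if this projection vanishes. Realize $W$ by (3).

We have $|z_j-\varsigma\xi_j|\le2|(I-P_{j-1})z_j|+\big||z_j|-\varsigma\big|$. Since $P_{j-1}$ is independent of $z_j$, we get $\mathbb E|(I-P_{j-1})z_j|^2\le N\|\Sigma\|$. Since $\operatorname{Var}|z_j|^2=2\operatorname{tr}\Sigma'^2$, we get $\mathbb E(|z_j|-\varsigma)^2\le2\|\Sigma\|$. Hence

$$(\mathbb E|z_j-\varsigma\xi_j|^2)^{1/2}\le\Delta:=4k\|\Sigma\|^{1/2}.\tag{4}$$

By (3), $\mathbb E\,\xi_j^TW\xi_j=0$, and $\xi_i^TW\xi_j=g_i^T\xi_j/\sqrt n$ for $i<j$. Also, $\mathbb E\,g_i^Tz_j$ equals $\operatorname{tr}\Sigma'^{1/2}$ if $j=i+1$ and zero otherwise. Thus, for $i<j$,

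$$\varsigma^2\,\mathbb E\,\xi_i^TW\xi_j=\tfrac12\varphi(\Sigma')\,1_{\{j=i+1\}}+O(\sqrt n\Delta).\tag{5}$$

Divide $[N]$ into $k-1$ consecutive blocks of length $k$, and let $\bar z_l$ be $k^{-1/2}$ times the sum of the $z_j$ in block $l$. The $\bar z_l$ are independent $N(0,\Sigma')$ vectors. Summing (5) over a block and using (4), we obtain

$$\mathbb E\,\bar z_l^TW\bar z_l=(1-1/k)\,\varphi(\Sigma')+O(k\sqrt n\Delta).\tag{6}$$

With additional independent randomness, extend the $\bar z_l$ to independent $N(0,Y)$ vectors $w_l$ such that $Pw_l=\bar z_l$.

Evaluate the objective at the point $(x,\hat X)$ of Proposition 3 on $\mathcal E$, and at $(x,X)$ otherwise. By that proposition, the expected value of $\psi-\langle B,\cdot\rangle$ increases by at most $(M+\|B\|)\varepsilon n$. The expected inner product with $PWP$ is $1-\varepsilon'$ times (6). Here the complement of $\mathcal E$ contributes an error $O(1)$, by the Cauchy–Schwarz inequality.

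It remains to replace $\Sigma'$ by $\Sigma=\Sigma'+Pxx^TP$. This increases each of $\sqrt{\operatorname{tr}\Sigma'}$ and $\operatorname{tr}\Sigma'^{1/2}$ by at most $|Px|\le\|\Sigma\|^{1/2}$. Therefore $\varphi(\Sigma)\le\varphi(\Sigma')+C\sqrt{n\|\Sigma\|}$. ∎

### 2.3 Exactness of the comparison

For $V\in\mathbb R^{n\times k}$ with first column $x$, write $\psi(V)=\psi(x,VV^T)$. Let $\mathcal V$ be the set of those $V$ for which $(x,VV^T)\in\mathcal K^\varepsilon$. With $G$ an $n\times k$ standard Gaussian matrix, the *comparison problem* is

$$\nu_\alpha=\min_{V\in\mathcal V}\Big\{\psi(V)-\frac2{\sqrt n}\,\big\langle G,\ V|V|\big\rangle\Big\}.\tag{7}$$

Once the $k\times k$ matrix $V^TV$ is fixed, the random term in (7) is linear and separates over the rows of $V$.

The next theorem is our main result. One of its two inequalities is a standard comparison. For the other, we condition a solution of (7) on a few observations until its residual covariance has no large eigenvalue, in the spirit of correlation rounding and measure decompositions [3, 9]. We then build a GOE matrix out of those same observations.

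**Theorem 1.** *If the data are regular, then*

$$\mathbb E\,|\mu_\alpha-\nu_\alpha|\le\frac{Cn}{\sqrt{\log n}},$$

*where $C$ depends only on $M$.*

*Proof.* Both $\mu^\delta(W)$ and $\nu_\alpha$ are $O(\sqrt n)$-Lipschitz functions of standard Gaussian vectors. By (G2) and Proposition 1, it suffices to prove

$$\mathbb E\,\mu^{2\varepsilon}(W)-C\varepsilon n\ \le\ \mathbb E\,\nu_\alpha\ \le\ \mathbb E\,\mu^0(W)+C\varepsilon n.\tag{8}$$

*Step 1: the right inequality.* Proposition 3, applied at an optimal point, shows that for every $W$,

$$\mu^\varepsilon(W)\le\min_{V\in\mathcal V}\{\psi(V)-\langle W,VV^T\rangle\}\le\mu^0(W)+\|Q\|\,\varepsilon n.\tag{9}$$

If $B=V|V|$, then $(BB^T)^{1/2}=VV^T$. Hence (G4) gives

$$\mathbb E\langle W,VV^T-V'V'^T\rangle^2=\frac2n\|VV^T-V'V'^T\|_F^2\le\frac4n\,\big\|V|V|-V'|V'|\big\|_F^2.\tag{10}$$

The last expression is the variance of the corresponding increment in (7). The right inequality in (8) follows from (G1).

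*Step 2: observing a minimizer.* Let $V=V(G)$ be a measurable minimizer of (7), and write $V=O|V|$ with $O^TO=I_k$. Append $k^6$ independent Gaussian columns to $G$ to obtain $\hat G$. Thus $G=\hat G\iota$, where $\iota$ consists of the first $k$ columns of an identity matrix.

A *label* is a matrix $\Gamma=[\gamma_1,\dots,\gamma_j]\in n^{-2}\mathbb Z^{k\times j}$ with $j\le k^6$ and $\|\Gamma\|<1$. There are $\exp(\tilde O(1))$ labels. Stack $\Gamma$ on the upper triangular Cholesky factor of $I-\Gamma^T\Gamma$, and pad with zero rows. The resulting matrix $\Theta$ has orthonormal columns $\theta_i\in\mathbb R^{k+k^6}$, and $\theta_i$ depends only on $\gamma_1,\dots,\gamma_i$. For a fixed label, the vectors $g_i^\Gamma=\hat G\theta_i$ are independent standard Gaussians. They are also independent of $\hat G\Pi^\Gamma$, where $\Pi^\Gamma=I-\Theta\Theta^T$.

We build a random label $\Gamma^*$ one column at a time. Let $\mathcal H_j$ be the $\sigma$-field generated by $(\gamma_i^*,g_i)_{i\le j}$, where $g_i=g_i^{\Gamma^*}$. Given $\xi_1,\dots,\xi_j$, define

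$$\Sigma_j=\mathbb E[P_jVV^TP_j\mid\mathcal H_j].$$

Let $\xi_{j+1}$ be a top unit eigenvector of $\Sigma_j$ in the range of $P_j$. Let $\gamma_{j+1}^*$ be $(1-1/n)\,O^T\xi_{j+1}$ rounded to $n^{-2}\mathbb Z^k$. The factor $1-1/n$ ensures that $\|\Gamma^*\|<1$.

We have $\mathbb E\|\Sigma_j\|=\mathbb E|V^T\xi_{j+1}|^2$, and these numbers sum to at most $M^2n$. So there is a deterministic $J<k^6$ with

$$\mathbb E\|\Sigma_J\|\le M^2n/k^6.\tag{11}$$

We stop at this $J$ and write $P=P_J$, $\Sigma=\Sigma_J$ and $\Pi=\Pi^{\Gamma^*}$. By convexity,

$$(\bar x,\bar X):=\mathbb E[(x,VV^T)\mid\mathcal H_J]\in\mathcal K^\varepsilon,\qquad \Sigma=P\bar XP.$$

Using regular conditional distributions of $V$, we regard $\Sigma_j$ and $\xi_{j+1}$ as functions defined at every value of $(\gamma_i^*,g_i)_{i\le j}$. Evaluating them at a fixed label $\Gamma$ and the vectors $g_i^\Gamma$ defines $\xi_j^\Gamma$, $P^\Gamma$ and $\Sigma^\Gamma$. These agree with $\xi_j$, $P$ and $\Sigma$ on the event $\Gamma^*=\Gamma$.

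*Step 3: splitting the Gaussian term.* Form $W_{\rm low}$ from the $\xi_j$ and $g_j$ as in Proposition 2. We claim that

$$\frac2{\sqrt n}\,\mathbb E\langle G,V|V|\rangle\le\mathbb E\langle W_{\rm low},\bar X\rangle+\mathbb E\,\varphi(\Sigma)+\tilde O(n^{3/4}).\tag{12}$$

Put $T=\Pi\iota|V|$. Since $G=\sum_jg_j\gamma_j^{*T}+\hat G\Pi\iota$,

$$\langle G,V|V|\rangle=\sum_jg_j^TV|V|\gamma_j^*+\langle\hat GT,(I-P)V\rangle+\langle\hat GT,PV\rangle.\tag{13}$$

By construction, $|V|\gamma_j^*=V^T\xi_j+O(n^{-1/2})$. So $2/\sqrt n$ times the first term of (13) has expectation $\mathbb E\langle W_{\rm low},VV^T\rangle+\tilde O(1)$. We may replace $VV^T$ by $\bar X$ here, because $W_{\rm low}$ is $\mathcal H_J$-measurable. The same approximation gives

$$\|T\|_F^2=\|V\|_F^2-\sum_j\big||V|\gamma_j^*\big|^2=\|PV\|_F^2+\tilde O(1).\tag{14}$$

For a fixed label, condition on the $g_i^\Gamma$ and apply (G2) and (G3) to $\hat G\Pi^\Gamma$. A union bound over labels yields a random variable $\zeta\geq 0$, with second moment $\tilde O(1)$, such that

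$$\|S\hat G\Pi\|\le\|S\|_F+\zeta\|S\|\qquad\text{for }S=I-P\text{ and for }S=\Sigma^{1/4}.$$

The first choice shows that the second term of (13) has expectation $\tilde O(n)$.

The columns of $PV$ lie in the range of $\Sigma$ almost surely. Taking inverses on that range, the second choice gives

$$\langle\hat GT,PV\rangle\le\Big(\sqrt{\operatorname{tr}\Sigma^{1/2}}+Cn^{1/4}\zeta\Big)\,\|T\|_F\,\|\Sigma^{-1/4}PV\|_F.$$

Given $\mathcal H_J$, the squares of the last two factors have means $\operatorname{tr}\Sigma+\tilde O(1)$, by (14), and $\operatorname{tr}\Sigma^{1/2}\le Mn$. By the Cauchy–Schwarz inequality, the third term of (13) has expectation at most $\mathbb E[\sqrt{\operatorname{tr}\Sigma}\,\operatorname{tr}\Sigma^{1/2}]+\tilde O(n^{5/4})$. This proves (12).

*Step 4: the left inequality.* Let $\tilde W$ be a GOE matrix independent of $\hat G$. For each label with $J$ columns, define $W^\Gamma$ by (3) from $\xi_j^\Gamma$, $g_j^\Gamma$ and $\tilde W$. By Proposition 2, each $W^\Gamma$ is a GOE matrix. The matrix $W^{\Gamma^*}$ need not be one, but (G2) and a union bound give

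$$\mathbb E\,\mu^{2\varepsilon}(W^{\Gamma^*})\ge\mathbb E\min_\Gamma\mu^{2\varepsilon}(W^\Gamma)\ge\mathbb E\,\mu^{2\varepsilon}(W)-\tilde O(\sqrt n).\tag{15}$$

Write $W^{\Gamma^*}=W_{\rm low}+E+P\tilde WP$. We have $\|W_{\rm low}\|\le2\|\hat G\|/\sqrt n$, and another union bound gives $\mathbb E\|E\|=\tilde O(n^{-1/2})$. Condition on $\hat G$ and apply Proposition 4 to $(\bar x,\bar X)$ with $B=W_{\rm low}+E$. By (11),

$$\mathbb E\,\mu^{2\varepsilon}(W^{\Gamma^*})\le\mathbb E\big[\psi(\bar x,\bar X)-\langle W_{\rm low},\bar X\rangle-\varphi(\Sigma)\big]+C\varepsilon n.$$

Since $\psi$ is affine, $\mathbb E\,\psi(\bar x,\bar X)=\mathbb E\,\psi(V)$. By (12), the right side is therefore at most $\mathbb E\,\nu_\alpha+C\varepsilon n$. Together with (15), this proves (8). ∎

### 2.4 Two consequences

The noise need not be Gaussian. The following proof uses the replacement method of [7], as applied to SDPs in [15].

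**Proposition 5.** *Theorem 1 remains true if the variables $\sqrt nW_{ij}$, $i\le j$, are independent, centered and bounded by $M$, with unit variance for $i<j$.*

*Proof.* We have $\mathbb E\|W\|=O(1)$, and $\operatorname{Var}\mu_\alpha=O(n)$ by bounded differences. By Proposition 1 and (9), it suffices to compare the expectation of the middle term of (9) under the two laws. The diagonal of $W$ contributes $O(\sqrt n)$.

Cover $\mathcal V$ by $\exp(\tilde O(n))$ closed cells of Frobenius diameter one, and keep a minimizer of $\psi$ in each. This changes the minimum by $O(\|W\|\sqrt n)$. Replace the resulting minimum of finitely many functions $f_l$ by $-\lambda^{-1}\log\sum_le^{-\lambda f_l}$, at a cost of $\tilde O(n/\lambda)$. The third derivative of this expression in any one entry of $W$ is $O(\lambda^2)$. By Taylor's theorem, exchanging the entries for Gaussians one at a time costs $O(\lambda^2\sqrt n)$ in total. Take $\lambda=n^{1/6}$. ∎

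In some cases, the comparison problem reduces to a deterministic convex program.

**Proposition 6.** *Suppose that the data are regular, and let $\bar\mu=\min_{\mathcal K^0}\{\psi(x,X)-\varphi(X)\}$. Then $\mathbb E\mu_\alpha\ge\bar\mu-C\varepsilon n$. If some minimizer has $\|X\|\le n/k^6$, then also $\mathbb E\mu_\alpha\le\bar\mu+C\varepsilon n$.*

*Proof.* The proof of (12) is valid for $J=0$. It gives $\mathbb E\nu_\alpha\ge\psi(\bar x,\bar X)-\varphi(\bar X)-\tilde O(n^{3/4})$. Proposition 1 moves $(\bar x,\bar X)$ into $\mathcal K^0$ at a cost of $C\varepsilon n$, and Theorem 1 gives the first claim. The second follows from Propositions 1 and 4 with $B=0$ and $P=I$. ∎

**Example 1.** Let $S_i=\{-1,1\}$, $Q_0=0$ and $q=0$. Partition the variables into groups of a fixed even size $p\ge4$, and require each group to sum to zero. The data are regular by (2). Averaging over permutations and over sign changes of groups, we may take $x=0$ and let $X$ have one eigenvalue $\theta^2$ on the row space of $A$ and another on $\ker A$. Hence, in probability,

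$$\frac{\mu_\alpha}n\to\min_{0\le\theta\le\sqrt p}\Big\{\alpha\theta^2-\frac2p\Big(\theta+\sqrt{(p-1)(p-\theta^2)}\Big)\Big\}.$$

The limit increases from $-2$ at $\alpha=0$ to $-2\sqrt{1-1/p}$ at $\alpha=\infty$. No finite $\alpha$ reaches the latter value.

## 3 A scalar formula and an explicit optimal cut

### 3.1 The scalar problem

In this section, $Q_0=0$, $m$ is fixed, $L_i=c-1$ and $U_i=c+1$. The sets $S_i$ are otherwise arbitrary. Binary variables correspond to $c=1$ after scaling by two.

The triples $(q_i,A_{\cdot i},x_i^\circ)$ are independent copies of $(\mathsf q,\mathsf A,\mathsf x^\circ)$, independent of $W$, and $b=Ax^\circ$. We assume that $\mathbb E\mathsf q^2<\infty$, that $\mathsf A$ is bounded with $\mathbb E\mathsf A\mathsf A^T\succ0$, and that $|\mathsf x^\circ-c|\le1-\delta_0$ for some $\delta_0>0$. Constants may now depend on $c$ and on this law.

Let $\mathsf g$ be an independent standard normal. A function $\mathsf x\in[c-1,c+1]$ of $(\mathsf q,\mathsf A,\mathsf x^\circ,\mathsf g)$ is *admissible* if $\mathbb E[\mathsf A(\mathsf x-\mathsf x^\circ)]=0$. Put $\mathsf s=\sqrt{1-(\mathsf x-c)^2}$ and $\|\mathsf x\|_2=(\mathbb E\mathsf x^2)^{1/2}$, and define

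$$\mathcal L(\mathsf x)=\mathbb E[\mathsf q\mathsf x]-2\|\mathsf x\|_2\,\mathbb E[\mathsf g\mathsf x]-2\|\mathsf s\|_2\,\mathbb E\,\mathsf s,\qquad \Lambda=\inf_{\mathsf x\text{ admissible}}\mathcal L(\mathsf x).\tag{16}$$

**Proposition 7.** *We have $\mu_\infty\le(\Lambda+o_P(1))\,n$.*

*Proof.* With probability tending to one, all entries of $I-ZZ^T$ are $O(1/n)$. The matrix in (2) then differs from $I$ by a matrix with absolute row sums $O(1/n)$. So (R2) holds with $y_i^\circ=u_i(x_i^\circ)$.

Fix an admissible $\mathsf x$. Write row $i$ of $G$ as $(g_i,g_i')\in\mathbb R\times\mathbb R^{k-1}$, and let $x_i,s_i$ be the corresponding copies of $\mathsf x,\mathsf s$. Let $\tilde V$ have rows $(x_i,s_ig_i'/|g_i'|)$, which lie on the unit sphere around $ce_1$. Then $\|A(\tilde V-x^\circ e_1^T)\|_F=O_P(\sqrt n)$. Define

$$V=x^\circ e_1^T+(1-n^{-1/4})\,ZZ^T(\tilde V-x^\circ e_1^T).\tag{17}$$

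We have $AV=be_1^T$. With probability tending to one, the rows of $V$ lie in the unit ball around $ce_1$ and within $O(n^{-1/4})$ of the rows of $\tilde V$. Hence $V\in\mathcal V$. Moreover,

$$V^TV/n=\operatorname{diag}\big(\|\mathsf x\|_2^2,\ \|\mathsf s\|_2^2\,I_{k-1}/(k-1)\big)+O_P(n^{-1/4}).$$

So the objective of (7) at $V$ is $(\mathcal L(\mathsf x)+o_P(1))n$, and Theorem 1 applies. ∎

We prove the matching bound in three cases.

- **(A)** *Symmetric ranges:* $c=0$, with any linear term and constraints.
- **(B)** *Box constraints only:* $m=0$, $c$ is arbitrary, and $\mathsf q$ is symmetric and unimodal, possibly zero.
- **(C)** *A cardinality constraint:* $c=m=\mathsf A=1$ and $\mathsf x^\circ=2\delta$ with $0<\delta<1$, where either $\mathsf q=0$ or $\delta\ge1/4$.

### 3.2 The stationarity equations

Given $\beta>0$ and $\kappa\ge0$, define functions $\sigma\in(-1,1)$, $s$, $t$ and $\omega$ of $H\in\mathbb R$ by

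$$H=\Big(\kappa+\frac\beta s\Big)\sigma,\qquad s=\sqrt{1-\sigma^2},\qquad t=\frac s\beta,\qquad \omega=\frac1{1+rs^3},$$

where $r=\kappa/\beta$. Then $t^2\ge1/(\beta^2+H^2)$, and differentiation in $H$ gives

$$\sigma'=\omega s^2t,\qquad t'=-\omega\sigma t^2,\qquad t''=\omega^2t^3(3\omega\sigma^2-1).\tag{18}$$

We evaluate these functions at $H=\tau\mathsf g+\chi c-\mathsf q/2+\lambda^T\mathsf A$, where $\tau,\chi\ge0$ and $\lambda\in\mathbb R^m$, and we put $\mathsf x=c+\sigma(H)$.

**Proposition 8.** *In cases (A)–(C), the parameters can be chosen so that $\mathsf x$ is admissible and*

$$\tau=\|\mathsf x\|_2,\qquad \beta=\|s\|_2,\qquad \chi=\mathbb E\sigma',\qquad \kappa=\mathbb E(t-\sigma').\tag{19}$$

*Proof.* Fix a small $\beta_0\le1/2$, and let $(\tau,\beta,\chi,\kappa)$ range over $[0,|c|+1]\times[\beta_0,1]\times[0,1]^2$. The function

$$\Psi(H)=\max_{|\sigma|\le1}\{H\sigma+\beta\sqrt{1-\sigma^2}-\kappa\sigma^2/2\}$$

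is strictly convex, has derivative $\sigma(H)$, and is within one of $|H|$. Therefore $\mathbb E[\Psi(H)-\lambda^T\mathsf A(\mathsf x^\circ-c)]$ is strictly convex in $\lambda$ and is at least $\delta_0\mathbb E|\lambda^T\mathsf A|-C$. Its unique minimizer makes $\mathsf x$ admissible. This minimizer is continuous in the parameters and bounded independently of $\beta_0$.

By Brouwer's theorem, the map

$$(\tau,\beta,\chi,\kappa)\mapsto\big(\|\mathsf x\|_2,\ \max\{\beta_0,\|s\|_2\},\ \min\{1,\mathbb E\sigma'\},\ \min\{1,\mathbb E(t-\sigma')\}\big)$$

has a fixed point. There $\mathbb Et^2\le1$, so the last two truncations are inactive.

Suppose that $\beta=\beta_0$. In cases (A) and (B), we have $c\,\mathbb E\sigma\ge0$; in (B) this holds because $\sigma$ is odd and increasing and $H-\chi c$ is symmetric. Thus $\tau^2\ge c^2+\mathbb E\sigma^2\ge3/4$. In case (C), $\tau\ge2\delta$. In every case, the density of $H$ on $[-1,1]$ is bounded below independently of $\beta_0$. Then $\mathbb Et^2\ge\mathbb E(\beta_0^2+H^2)^{-1}>1$ for small $\beta_0$, a contradiction. ∎

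We fix this solution and write $z=\mathbb Et=\kappa+\chi$. Since $\mathbb Et^2=1$, we have $z\le1$, and $\mathbb E^*[\,\cdot\,]=\mathbb E[t^2\,\cdot\,]$ is an expectation. The next inequality will imply that our cut is convex.

**Proposition 9.** *There are $\pi\in\mathbb R$ and a function $f=c'+\sigma$, with $c'=c$ in cases (A) and (B), such that*

$$N_2-2\pi N_1+\pi^2N_0\le0,\qquad\text{where }N_0=\mathbb E[f^2t],\quad N_1=1-\mathbb E(ft)',\quad N_2=\mathbb Et''.$$

*Proof.* If $N_2\le0$, take $\pi=0$. This covers $\tau=0$, which forces $c=0$ and $\sigma=0$. So assume that $\tau>0$. Gaussian integration by parts gives $\tau^2N_2=\mathbb E[(\mathsf g^2-1)t]$.

In case (B), the function $h\mapsto\mathbb E\,t(h-\mathsf q/2)$ is even and nonincreasing in $|h|$. It is therefore a mixture of indicators of symmetric intervals. Put $y=\chi c/\tau$. Since $\tau\ge|c|$, we have $|y|\le1$. For every $\ell\ge0$,

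$$\mathbb E\big[(\mathsf g^2-1)1_{\{|\mathsf g+y|\le\ell\}}\big]$$

is a positive multiple of $y\sinh(\ell y)-\ell\cosh(\ell y)$, which is nonpositive. Hence $N_2\le0$.

In cases (A) and (C), we may assume that $N_2>0$. It suffices to prove $N_0N_2\le N_1^2$ and take $\pi=N_1/N_0$. By (18), $N_1=\mathbb E^*[1-\omega(s^2-f\sigma)]$. For $f=\sigma$, this becomes

$$N_1=p_0+\mathbb E^*[\omega D],\qquad p_0=\frac r{1+r},\qquad D=1-2s^2+\frac{1+rs^3}{1+r}\ge1-2s^2+s^3\ge0.$$

We distinguish three situations.

*(i) $r\le6$.* Take $f=\sigma$. Then $N_0\le\mathbb E[t(1-\omega s^2)]=\kappa$, and

$$\kappa N_2=\mathbb E^*[\,rs\,\omega^3(2-3s^2-rs^3)\,].$$

We use two pointwise bounds. First, $2-3s^2-rs^3\le2D$, because either $rs\ge1$ or $s^2\le\min\{1,1/r\}\le2/(1+r)$. Second, $(1+r)s\le2+4rs^3\le2/\omega^2$. The left inequality here is affine in $r$ and holds at $r=0$ and at $r=6$, since $7s-24s^3<3/2$. Consequently,

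$$N_0N_2\le4p_0\,\mathbb E^*[\omega D]=4p_0(N_1-p_0)\le N_1^2.$$

*(ii) $r>6$ and $\mathbb E\sigma^2\le\tau^2$.* The second condition holds in case (A). It holds in case (C) when $\delta\ge1/4$, because there $\tau^2=\mathbb E\sigma^2+4\delta-1$. Take $f=\sigma$. As $t$ decreases in $\sigma^2$, we have $N_0\le z\,\mathbb E\sigma^2\le z\tau^2$. Also,

$$\tau^2N_2=\mathbb E[(\mathsf g^2-1)(t-z)]\le\sqrt{2(1-z^2)}.$$

Thus $N_0N_2\le1/\sqrt2<(6/7)^2\le N_1^2$.

*(iii) $r>6$, in case (C) with $\mathsf q=0$ and $\delta<1/4$.* Take $f=1+\sigma$. We have $\omega s^2\le s^2/(1+6s^3)\le1/6$ and $s^2-f\sigma=(1+\sigma)(1-2\sigma)\le\frac32s^2$. So $N_1\ge3/4$. The Gaussian Poincaré inequality gives

$$\tau^2-4\delta^2\le\tau^2\,\mathbb E\sigma'^2\le\tau^2/36.$$

Hence $\tau^2\le\frac{36}{35}\delta$, and $\beta^2=4\delta-\tau^2\ge2\tau^2$. Finally, $N_0\le\tau^2/\beta$ and $N_2\le\beta^{-1}\max_{0\le s\le 1}s(2-3s^2)\le1/\beta$. Thus $N_0N_2\le1/2<N_1^2$. ∎

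### 3.3 Construction of the cut

Let $\mu_{\rm EIG}=\mu(\lambda_{\max}(Z^TWZ)\,\mathbf 1)$ be the spectral bound in the nullspace of $A$ [17]. The construction below uses message passing with orthogonal increments [5, 14], followed by a conditional Gaussian comparison as in [6].

**Theorem 2.** *In cases (A)–(C), the following statements hold.*

1. *We have $\mu_\infty/n\to\Lambda=\mathcal L(\mathsf x)$ in probability, where $\mathsf x$ is given by Proposition 8. In cases (A) and (B), $\mu_\alpha/n$ has this limit for every $\alpha\ge0$.*

2. *For every small $\eta>0$, a randomized procedure using $O(\log(1/\eta))$ products with $Q$ finds $x\in(c-1,c+1)^n$ with the following property. With probability tending to one, the vector*
$$d_i=\eta+z+\frac{\beta}{\sqrt{(U_i-x_i)(x_i-L_i)}}\tag{20}$$
*lies in $\mathcal D_\infty$, lies in $\mathcal D_0$ in cases (A) and (B), and satisfies $\mu(d)\ge(\Lambda-C\eta)n$.*

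3. *We have $\mu_\infty-\mu_{\rm EIG}\ge(2\beta^2(1-z)-o_P(1))\,n$. Here $z<1$ unless $\mathsf x=0$.*

*Proof.* We begin by expanding $\mathsf x$ in orthonormal functions. Let $\mathsf g',\mathsf g_1,\mathsf g_2,\dots$ be independent standard normals, and put $\mathsf x_0=0$ and $\Delta_0=\tau$. Given $a_1,\dots,a_{j-1}$, represent

$$\tau\mathsf g=\sum_{i<j}a_i\mathsf g_i+\Delta_{j-1}\mathsf g'.$$

Let $\mathsf x_j$ be the average of $\mathsf x$ over $\mathsf g'$, and define

$$a_j=\|\mathsf x_j-\mathsf x_{j-1}\|_2,\qquad \phi_j=(\mathsf x_j-\mathsf x_{j-1})/a_j,\qquad \Delta_j^2=\Delta_{j-1}^2-a_j^2.$$

The $\mathsf x_j$, $j\geq 1$, form a martingale. So the $\phi_j$ are orthonormal and $\Delta_j=\|\mathsf x-\mathsf x_j\|_2$. If $\tau>0$, then $\mathbb E\sigma'^2<\mathbb Et^2=1$. The strict monotonicity of $\sigma$ and the Poincaré inequality give $0<\Delta_j^2\le\Delta_{j-1}^2\,\mathbb E\sigma'^2$. Thus every $a_j$ is positive, and $\Delta_J\le\eta^2$ for some $J=O(\log(1/\eta))$. If $\tau=0$, take $J=0$.

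Now apply these functions coordinatewise in $\mathbb R^n$. The vector $\phi_j$ depends on the data and on $g_1,\dots,g_{j-1}$. Orthonormalize it against its predecessors to get $\xi_j$, and obtain $g_j$ from $W\xi_j$ as described after Proposition 2. With a fresh Gaussian vector $g'$, put

$$h=\sum_{j\le J}a_jg_j+\Delta_Jg',\qquad H=h+\chi c\mathbf 1-q/2+A^T\lambda,\qquad x=c\mathbf 1+\sigma(H).$$

The coordinates of $x$ are independent copies of $\mathsf x$, and (20) reads $d=\eta+z+1/t$. Write $\langle v,w\rangle_n=v^Tw/n$. In the rest of the proof, $O(\cdot)$ bounds hold with probability tending to one, and vectors are measured in the norm of $\langle\cdot,\cdot\rangle_n$. By Proposition 2 and the law of large numbers,

$$W=\frac1n\sum_{j\le J}(\phi_jg_j^T+g_j\phi_j^T)+P_J\tilde WP_J+o_P(1)\tag{21}$$

in operator norm.

*Convexity of the cut.* Let $w$ range over vectors with $\langle w,w\rangle_n=1$, and with $\mathbf 1^Tw=0$ in case (C). Put $\gamma_j=\langle\phi_j,w\rangle_n$ for $j\in[J]$ and $\gamma_0=|P_Jw|/\sqrt n$. Then $|\gamma|=1+o_P(1)$ uniformly in $w$. Let $g_0$ be a new standard Gaussian vector, and let $g_\gamma=\sum_{j=0}^J\gamma_jg_j$.

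Condition on everything except $\tilde W$ and $g_0$. Apply (G1) and (G2), using (10) with $V=P_Jw$, and note that $|(I-P_J)g_0|=O_P(1)$. This gives

$$\sup_w\frac{w^T(W-\operatorname{diag}(d))w}n\le\sup_w\big\{2\langle g_\gamma,w\rangle_n-\langle w/t,w\rangle_n\big\}-z-\eta+o_P(1).\tag{22}$$

Put $\rho=\sum_{j\ge1}a_j\gamma_j$, and take $f$ and $\pi$ from Proposition 9. Then $\langle f,w\rangle_n=\langle x,w\rangle_n=\rho+O(\eta^2)$. Completing the square bounds the expression in braces by

$$\big\langle t,(g_\gamma+\pi\rho f)^2\big\rangle_n-2\pi\rho^2+O(\eta^2).$$

Apart from the error term, this is a quadratic form in $\gamma$ whose finitely many coefficients converge to their means. For fixed $\gamma$, a coordinate of $g_\gamma$ has covariance $\rho$ with the same coordinate of $h$. By Gaussian integration by parts, the limiting form is

$$z|\gamma|^2+\rho^2(N_2-2\pi N_1+\pi^2N_0)\le z|\gamma|^2.$$

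So the right side of (22) is at most $-\eta+O(\eta^2)<0$. This proves the claims on membership in $\mathcal D_0$ and $\mathcal D_\infty$.

*Value of the cut.* Since $d>0$, the bound $\mu(d)$ is the minimum of

$$\Phi(v)=q^Tv-v^TWv-\sum_id_i\big(1-(v_i-c)^2\big)$$

over the points of the box with $Av=b$. We have just shown that $\Phi$ is convex on the affine space $Av=b$.

Integration by parts gives $\mathbb E[\mathsf g_j\mathsf x]=\chi a_j$. Hence (21) yields $Wx=h+\chi x+O(\eta^2)$. The definition of $\sigma$ gives $d\circ\sigma=(\eta+\chi)\sigma+H$. Therefore

$$\tfrac12\nabla\Phi(x)=q/2-Wx+d\circ\sigma=A^T\lambda+O(\eta).$$

Using $\mathbb E[\mathsf g\mathsf x]=\tau\chi$ and $\mathbb E\mathsf s=\beta z$, we also get

$$\Phi(x)/n=\mathbb E[\mathsf q\mathsf x]-2\tau^2\chi-2\beta^2z+O(\eta)=\mathcal L(\mathsf x)+O(\eta).$$

By admissibility, projecting $x$ onto $\{Av=b\}$ moves all coordinates by $O_P(n^{-1/2})$, which preserves both estimates. The gradient inequality at the projected point now gives $\mu(d)\ge(\mathcal L(\mathsf x)-C\eta)n$. We have $\mathcal L(\mathsf x)\ge\Lambda$, and $\mu(d)\le\mu_\alpha\le\mu_\infty$ whenever $d\in\mathcal D_\alpha$. Together with Proposition 7, this proves statements 1 and 2.

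*The spectral bound.* We have $\lambda_{\max}(Z^TWZ)\to2$. Make $x$ feasible as in (17), and evaluate the spectral objective there. Letting $\eta\to0$ gives

$$\mu_{\rm EIG}/n\le\mathbb E[\mathsf q\mathsf x]-2\tau^2\chi-2\beta^2+o_P(1).$$

If $\tau>0$, then $t$ is not constant, so $z<1$. This proves statement 3. ∎

By Proposition 5, the limit of $\mu_\infty/n$ is the same for the bounded noise distributions considered there.

## 4 Failure of the scalar formula

Formula (16) makes sense for unequal ranges if we put $\mathsf s^2=(\mathsf U-\mathsf x)(\mathsf x-\mathsf L)$. One might expect it to hold in general, and $\alpha$ to be irrelevant at leading order whenever $m$ is fixed and $Q_0=0$. Both expectations are false.

Let $Q_0=0$, $F>0$, $0<p<1$ and $\theta=p^{3/4}$. Let $\mathcal I$ be a set of $\lfloor pn\rfloor$ indices. For $i\in\mathcal I$, put $S_i=[0,2]$ and $q_i=0$. For $i\notin\mathcal I$, put $S_i=[-\theta,\theta]$ and $q_i=-2F\sqrt p$.

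**Proposition 10.** *There are $F,p,c_1>0$ such that, with probability tending to one:*

1. *without equality constraints, $\mu_0\le(\Lambda-c_1)n$;*
2. *with the single constraint $\sum_{i\in\mathcal I}x_i=|\mathcal I|$, we have $\mu_\infty-\mu_0\ge c_1n$.*

*Proof.* Define

$$K_1=\mathbb E\sqrt{(F+\mathsf g)^2+\mathsf g^2},\qquad K_2=\max_{0\le a\le2}\mathbb E\sqrt{(F+a\mathsf g)^2+2a-a^2}.$$

As $F\to\infty$, Taylor expansion gives $K_1=F+\frac1{2F}+\frac9{8F^3}+O(F^{-4})$. Uniformly in $a$, the expectation in $K_2$ is

$$F+\frac{1-(a-1)^2}{2F}+\frac{3/8+O(|a-1|)}{F^3}+O(F^{-4}).$$

So $K_1-K_2=\frac3{4F^3}+O(F^{-4})$, and we fix $F$ with $K_1>K_2$.

Let $v_i$ and $G_i$ denote the rows of $V$ and $G$, and put $R=V^TV/n$ and $h_i=R^{1/2}G_i$. For $\alpha\in\{0,\infty\}$, the objective of (7) on $\mathcal V$ is

$$-2\sum_{i\in\mathcal I}h_i^Tv_i-2\sum_{i\notin\mathcal I}(F\sqrt p\,e_1+h_i)^Tv_i.\tag{23}$$

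*Upper bound on $\mu_0$.* Use only two columns of $V$, and let $g_i=(G_{i1}+G_{i2})/\sqrt2$. Put $v_i=(1,1)$ on $\mathcal I$. Off $\mathcal I$, let $v_i$ have length $\theta$ and direction $(F+g_i,g_i)$. This choice is feasible for $\alpha=0$, with or without the constraint. In these two coordinates,

$$R^{1/2}=\sqrt{p/2}\begin{pmatrix}1&1\\1&1\end{pmatrix}+O(\theta).$$

By (23) and Theorem 1,

$$\mu_0/n\le-2p^{5/4}K_1+O(p^{3/2})+o_P(1).\tag{24}$$

*Lower bound on $\Lambda$ without the constraint.* Let $a$ be the conditional mean of $\mathsf x$ on the variables of range $[0,2]$. Put $\tau=\|\mathsf x\|_2$ and $\beta=\|\mathsf s\|_2$. Then $\tau^2\ge pa^2$ and $\tau^2+\beta^2\le2pa+\theta^2$. The variables of range $[0,2]$ contribute $O(p^{3/2})$ to $-\mathcal L$. The others contribute at most

$$2\theta\,\mathbb E\sqrt{(F\sqrt p+\tau\mathsf g)^2+\beta^2}.$$

Split $\tau\mathsf g$ into independent normals of variances $pa^2$ and $\tau^2-pa^2$, and apply Jensen's inequality to the second. This bounds the last display by $2\theta(\sqrt p\,K_2+\theta)$. Hence

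$$\Lambda\ge-2p^{5/4}K_2-O(p^{3/2}).\tag{25}$$

*Lower bound on $\mu_\infty$ with the constraint.* Every $V\in\mathcal V$ now satisfies $\sum_{\mathcal I}(v_i-e_1)=0$, and $|v_i-e_1|\le1$ on $\mathcal I$. So $R=(|\mathcal I|/n)\,e_1e_1^T+R'$ with $R'\succeq0$ and $\operatorname{tr}R'\le p+\theta^2$. The objective (23) is at least

$$-4\sum_{i\in\mathcal I}|h_i|-2\theta\sum_{i\notin\mathcal I}|F\sqrt p\,e_1+h_i|.$$

These sums are within $o_P(n)$ of their expectations, uniformly in $R$. This follows from (G2) and a $1/n$-net for $R^{1/2}$, which has $\exp(\tilde O(1))$ points. The first sum has expectation $O(p^{3/2}n)$. For the second, apply Jensen's inequality to the component of $h_i$ with covariance $R'$. This gives $\mathbb E|F\sqrt p\,e_1+h_i|\le\sqrt p\,K_2+\theta+o(1)$. By Theorem 1,

$$\mu_\infty/n\ge-2p^{5/4}K_2-O(p^{3/2})-o_P(1).\tag{26}$$

For small $p$, both claims follow from (24)–(26). ∎

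## 5 Conclusions

We showed that the bounds obtained from quadratic cuts agree, to leading order, with a Gaussian comparison problem when the Hessian carries dense random noise. The result allows arbitrary equality constraints and any value of $\alpha$, subject to a regularity condition for discrete variables. For three families with equal ranges, the limit has a scalar description and is attained by the explicit cut (20). Outside these families, the scalar description can fail, and a single constraint can make $\alpha$ matter.

These results are asymptotic. We have not optimized the error term or tested the cut numerically. It remains open to evaluate (7) in closed form for assignment constraints, and to characterize the data for which (16) is exact.
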